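# A Local Single-Pass Method of Almost First Order for solving anisotropic eikonal equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Pak, Jo and Kim proposed a single-pass method for the planar anisotropic eikonal equation that does not search along the accepted front. Their main theorem bounds the error of one update made from exact data. We replace it by a global error bound, for a simpler update that reads only the values at first neighbors. The method is Dijkstra's algorithm with explicit, rapidly oscillating edge weights. If the speed profile is smooth and strongly convex, and is merely Lipschitz in the position, the maximum error is $O(h\log(1/h))$. This holds for every anisotropy and every target, shocks included, and it is optimal up to the logarithm. The known rate in this setting was $O(h^{1/2})$. Without smoothness or strong convexity of the profile, the error is $O((h\log(1/h))^{1/2})$. Thus every planar anisotropic eikonal equation can be solved by a local single-pass method, which answers a question of Cacace, Cristiani and Falcone for this class of equations.

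## 1. Introduction

Minimal travel times in a medium whose speed depends on position and direction arise in optimal control, seismology and the computation of geodesics. They satisfy the anisotropic eikonal equation

$$\max_{a\in S_1}\{-f(x,a)\,a\cdot\nabla u(x)\}=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $S_1$ is the unit circle, $0<F_1\le f\le F_2$, and $f$ is Lipschitz in $x$. As in [1], we work in the plane. We write $\gamma=F_2/F_1$, $h$ for the mesh size and $M$ for the number of nodes.

A method is *single-pass* if the number of times a node is recomputed is bounded independently of $M$. Such methods sort the nodes into accepted ($Acc$), considered ($Cons$) and far ($Far$) ones. Following [2], a single-pass method is *local* if an update uses only values at first neighbors, $Cons$ is one cell thick, and no information from $Far$ is used.

The Fast Marching Method [3, 4] is local and single-pass, but it fails under strong anisotropy. The Ordered Upwind Method (OUM) [5] handles (1.1) by searching the accepted front up to distance $O(\gamma h)$, and its error is $O(h^{1/2})$ [6]. The methods of [7, 8, 9] use precomputed stencils, which become wide as the anisotropy grows. The recent narrow band method [10] solves non-causal schemes in quasi-linear time. It is not single-pass, and the discretization error quoted there is again $O(h^{1/2})$. First-order estimates are obtained in [11] under further regularity of the dynamics and of the target. Cacace, Cristiani and Falcone [2] asked whether local single-pass methods can solve general Hamilton–Jacobi–Bellman equations. They gave evidence that this is very hard, if not impossible, once strong anisotropy and shocks occur together.

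Ho, Pak, Jo and Kim [1] avoid the search in OUM. They read off a direction from the gradient at an accepted neighbor and follow it to the front. Their main theorem [1, Theorem 2.1] asserts that a suitable accepted neighbor exists and that one such update has error $O(h^2)$. The values and the gradient entering the update are taken to be exact, and the argument uses Taylor expansions of $u$, which are unavailable at shocks. No global error bound is proved. The method is not local, and it costs $O(M\log M+\gamma M)$.

Two questions remain. First, a local error $O(h^2)$ suggests global accuracy of first order. Can an update without search attain this for Lipschitz speeds? Second, can the update be made from the accepted neighbors alone?

Theorem 3.1 and Section 4 answer both questions, the first up to a logarithm. We construct a local single-pass method of cost $O(M\log M)$ such that

$$\max|U-u|\le C\,h\log(1/h)$$

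for all speeds that are regular in the sense of Section 2.1. These include all Riemannian and Randers metrics with Lipschitz coefficients. Nothing is assumed about $u$ or $\partial\Omega$. To our knowledge, no single-pass method, local or not, was known to exceed order $1/2$ on this class. For arbitrary Lipschitz speeds we obtain $O((h\log(1/h))^{1/2})$. This is weaker than the rate of OUM by a factor $\sqrt{\log(1/h)}$, but the method is still local. Our update differs from that of [1], and we make no claim about the convergence of their algorithm.

In [1] a gradient determines a direction. We reverse this: directions are assigned to the diagonals of the grid in an equidistributed way, and the corresponding gradients determine the edge weights. The scheme is consistent only on average. This is how it escapes the obstruction described in [2] for pointwise consistent schemes.

Several ingredients come from earlier work. Burago and Ivanov [12] approximated the Euclidean plane by a graph whose weights vary from row to row along an irrational rotation, and their idea is our starting point. Weighted square grids approximating Euclidean distance are studied in [13, 14]. Our threshold walks are of the kind used for digital segments in [15]. Equidistributed sampling in a scheme goes back to Glimm [16], and correctors are standard in homogenization [17]. The main difficulty here is that the metric varies with the position, is only Lipschitz, and need not be symmetric.

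Section 2 states the problem and collects properties of the cost. Section 3 defines the approximation and proves the error estimate. Section 4 gives the algorithm, its implementation and its complexity. Section 5 contains examples, and Section 6 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2. Anisotropic min-time problem and properties of the cost

### 2.1 Statement of problem

Let $\Omega$ be any open subset of the disc $D_R=\{|x|\le R\}$. Let $f:\mathbf R^2\times S_1\to[F_1,F_2]$ be continuous and $L$-Lipschitz in $x$. (A speed given on a closed convex set extends by nearest-point projection.) The *cost* of a displacement $v$ and the travel time of a Lipschitz curve $Y$ are

$$G(x,v)=\frac{|v|}{f(x,v/|v|)},\qquad T(Y)=\int G(Y,Y')\,dt,$$

with $G(x,0)=0$. The viscosity solution of (1.1) is the value function

$$u(x)=\inf\{T(Y):\ Y\text{ starts at }x\text{ and ends outside }\Omega\}.$$

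We take $G(x,\cdot)$ to be convex. This loses no generality, since passing to the convex envelope does not change (1.1). We have

$$|v|/F_2\le G(x,v)\le |v|/F_1,\qquad G(y,v)\le(1+C|x-y|)\,G(x,v). \tag{2.1}$$

Put $H(x,p)=\max_{a\in S_1}f(x,a)\,p\cdot a$ and

$$K(x)=\{p:H(x,p)\le1\}=\{p:\ p\cdot v\le G(x,v)\text{ for all }v\}.$$

Then $G(x,v)=\max_{p\in K(x)}p\cdot v$, and $|p|\le1/F_1$ on $K(x)$.

The speed is *reversible* if $G(x,-v)=G(x,v)$. It is *regular* if the following two conditions hold.

- **(R1)** $G(x,\cdot)$ is $C^2$ away from $0$. On $\mathbf R^2\times S_1$, the derivatives $D_vG$ and $D_v^2G$ are bounded and uniformly Lipschitz in $x$.
- **(R2)** There is $\nu>0$ such that $G(x,\cdot)-\nu|\cdot|$ is convex for all $x$.

The grid is $h\mathbf Z^2$. We write $N(z)$ and $ND(z)$ for the four and the eight neighbors of a node $z$, and set

$$\delta=h\log(1/h),\qquad \ell=\sqrt\delta .$$

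The constants $C,c>0$ depend only on $R,F_1,F_2,L$. In statements about regular speeds they may also depend on the constants in (R1) and (R2). Throughout, $h$ is small in terms of the same quantities.

### 2.2 The properties of the cost

For a function $g$ on $[0,1]$, put $\bar g=\int_0^1g$ and $\|g\|=\sup|g|+\operatorname{Var}g$, where $\operatorname{Var}$ is the pointwise variation.

A *frame* is a pair $(e,e')$ of orthogonal vectors in $E=\{-1,0,1\}^2\setminus\{0\}$. Put $v_\xi=(1-\xi)e+\xi e'$ for $\xi\in[0,1]$. The *slope* $k(x,\xi)$ of the frame is the right derivative of $\xi\mapsto G(x,v_\xi)$, or the left derivative if $\xi=1$. It is nondecreasing in $\xi$, and $|k|\le2/F_1$.

We shall work with costs for which there is a number $\Lambda$, $1\le\Lambda\le1/\delta$, such that in every frame

$$\|k(x,\cdot)-k(y,\cdot)\|\le\Lambda|x-y|. \tag{2.2}$$

By (R1), a regular speed satisfies (2.2) with $\Lambda\le C$.

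Define the vector $P(x,\xi)$ by

$$P\cdot v_\xi=G(x,v_\xi),\qquad P\cdot(e'-e)=k(x,\xi).$$

A one-sided derivative of a convex function is attained by a subgradient, so $P(x,\xi)\in K(x)$. Under (2.2), $P$ is $C\Lambda$-Lipschitz in $x$. For a regular speed, $P(x,\xi)=D_vG(x,v_\xi)$.

For $p\in K(x)$ put $\kappa=p\cdot(e'-e)$ and

$$\eta(x,p)=\min_{0\le\xi\le1}\{G(x,v_\xi)-p\cdot v_\xi\}\ge0 .$$

The expression in braces equals $G(x,e)-p\cdot e+\int_0^\xi(k-\kappa)$. Since $k$ is nondecreasing,

$$\int_0^1(\kappa-k(x,\theta))_+\,d\theta=G(x,e)-p\cdot e-\eta(x,p). \tag{2.3}$$

We sample the slopes along the sequence

$$\theta_t=2\operatorname{dist}(t\varphi,\mathbf Z),\qquad t\in\mathbf Z+\tfrac12,\qquad \varphi=\tfrac{1+\sqrt5}2 .$$

Note that $\theta_{-t}=\theta_t$.

**Lemma 2.1.** *There is an absolute constant $c_0$ such that, for any $N$ consecutive indices $t$ and any $g$ of bounded variation,*

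$$\Big|\sum_t\big(g(\theta_t)-\bar g\big)\Big|\le c_0\log(N+1)\operatorname{Var}g .$$

*Proof.* The partial quotients of $\varphi$ are bounded. Hence its first $N$ multiples modulo $1$, and any translate of them, have discrepancy $O(N^{-1}\log(N+1))$ [18, Ch. 2, Theorem 3.4]. Koksma's inequality [18, Ch. 2, Theorem 5.1] bounds the difference between a sample mean and the integral by the discrepancy times the variation. Apply it to $y\mapsto g(2\operatorname{dist}(y,\mathbf Z))$, which has mean $\bar g$ and variation $2\operatorname{Var}g$ on $[0,1]$. □

Define $I[g]:\mathbf Z\to\mathbf R$ by

$$I[g](0)=0,\qquad I[g](n+1)-I[g](n)=h\big(g(\theta_{n+1/2})-\bar g\big).$$

It is linear in $g$ and vanishes for constant $g$. By Lemma 2.1,

$$|I[g](n)|\le2c_0\,\delta\operatorname{Var}g\qquad(|n|\le h^{-2}-1). \tag{2.4}$$

The *level* of a node $z$ in a frame is the integer $t(z)=z\cdot(e+e')/(h|e|^2)$. Each of the steps $he$ and $he'$ raises it by one. The *$\xi$-walk* moves from $z$ to $z+he'$ if $\theta_{t(z)+1/2}<\xi$, and to $z+he$ otherwise. Applying Lemma 2.1 to the indicator of $[0,\xi)$ shows that its nodes satisfy

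$$|z_j-z_0-jh\,v_\xi|\le4c_0\delta\qquad(j\le h^{-2}-1). \tag{2.5}$$

These walks will be used to follow the curves given by the next lemma.

**Lemma 2.2.** *Let $x\in\Omega$. There is a curve $Y:[0,\sigma]\to D_R$ from $x$ to a point outside $\Omega$, with $|Y'|\le1$ and $\sigma\le C$, that has the following properties. Put $n=\lceil\sigma/\ell\rceil$ and $y_i=Y(i\sigma/n)$, and let $\hat Y$ be the piecewise affine interpolant of $Y$ at these points. Then*

$$|y_i-y_{i-1}|\ge c\sigma/n,\qquad |Y-\hat Y|\le C\delta,\qquad T(Y)\le u(x)+C\ell .$$

*For a regular speed, $Y$ can be chosen so that in addition*

$$T(Y)\le u(x)+C\delta,\qquad |y_{i+1}-2y_i+y_{i-1}|\le C\delta .$$

*Proof.* Since $G$ is continuous and convex in $v$, an optimal curve $Z$ exists. Stop it at its first exit and parametrize it by arclength. No subarc takes longer than its chord, so each subarc is at most $\gamma$ times as long as its chord. This gives $\sigma\le2\gamma R$ and the first inequality. Take $Y=\hat Z$. Freezing the position on each piece and using (2.1) and Jensen's inequality gives $T(Y)\le(1+C\ell)T(Z)$.

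For a regular speed, mollify $G$ in $x$ at scale $\delta$. This preserves (2.1), (R1) and (R2), and changes travel times by a factor $1+O(\delta)$. Let $Y$ be an optimal curve for the mollified cost, stopped and parametrized as above. The chord estimate is unchanged, and $T(Y)\le u(x)+C\delta$. By Lemma 3 of the Appendix, $Y'$ is $C$-Lipschitz. The remaining bounds follow from $(\sigma/n)^2\le\delta$. □

## 3. Approximation of the value function

### 3.1 The schemes

We define two weighted graphs. The weight of each edge is computed from the cost at one point, called its *evaluation point*.

**The graph $\Gamma_4$, for reversible speeds.** Each node $z$ is joined to $N(z)$ by undirected edges. Let $k$ and $\tilde k$ be the slopes of the frames $(e_1,e_2)$ and $(-e_1,e_2)$, where $e_1,e_2$ is the standard basis. The evaluation point of an edge is its midpoint $x=(x_1,x_2)$. Put $s=(x_1+x_2)/h$ and $r=(x_2-x_1)/h$, which are half-integers. A horizontal edge has weight $hw_1$ and a vertical edge has weight $hw_2$, where

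$$w_1=G(x,e_2)-\frac{k(x,\theta_s)+\tilde k(x,\theta_r)}2,\qquad w_2=G(x,e_1)+\frac{k(x,\theta_s)+\tilde k(x,\theta_r)}2 . \tag{3.1}$$

**The graph $\Gamma_8$, for arbitrary speeds.** The vertices are the pairs $(z,e)\in h\mathbf Z^2\times E$, and $z$ is called the position of $(z,e)$. Use the frame $(e,e')$ in which $e'$ is $e$ rotated by $\pi/2$. Put $\theta=\theta_{t(z)+1/2}$ and $\mu(z)=\min_{0\le\xi\le1} G(z,v_\xi)$. The following directed edges leave $(z,e)$, all with evaluation point $z$:

$$\begin{aligned}
&\text{to }(z+he,e), &&\text{of weight }h\big(\mu(z)+(-k(z,\theta))_+\big),\\
&\text{to }(z+he',e), &&\text{of weight }h\big(\mu(z)+k(z,\theta)_+\big),\\
&\text{to }(z,\hat e),\ \hat e\ne e, &&\text{of weight }8c_0\delta/F_1 .
\end{aligned} \tag{3.2}$$

Edges of the last kind are called *switches*. Section 4.2 reduces this graph to one value per node.

A node is a *boundary node* if its distance from $\mathbf R^2\setminus\Omega$ is at most $h$. In either graph, let $U(a)$ be the least weight of a path from the vertex $a$ to a vertex at a boundary node. At all other vertices,

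$$U(a)=\min_{a\to b}\{w(a,b)+U(b)\}, \tag{3.3}$$

where $w(a,b)$ is the weight of the edge. For $\Gamma_8$ we set $U(z)=\min_eU(z,e)$.

### 3.2 The error estimate

Lemmas 3.1–3.4 assume (2.2) and apply to both graphs. The first says that, after a small correction, a linear function with gradient in $K(x)$ bounds the weights from below, with equality along the appropriate walk.

**Lemma 3.1.** *All weights are nonnegative. There is a function $\chi(x,p;a)$, defined for $p\in K(x)$ and for vertices $a$ with position in $D_{R+1}$, such that the following hold.*

*(i) $|\chi|\le C\delta$ and $|\chi(x,p;a)-\chi(y,q;a)|\le C\delta\,(\Lambda|x-y|+|p-q|)$.*

*(ii) If the edge $a\to b$ has displacement $\Delta$ and evaluation point $x$, then for all $p\in K(x)$,*

$$w(a,b)\ge p\cdot\Delta+\chi(x,p;b)-\chi(x,p;a).$$

*(iii) Equality holds in (ii) if the edge is a step of a $\xi$-walk and $p=P(x,\xi)$. Here the frame is one of $(\pm e_1,\pm e_2)$ for $\Gamma_4$, and is the frame of $a$ for $\Gamma_8$.*

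*Proof for $\Gamma_8$.* The weights are clearly positive. In the frame of the vertex $(z,e)$, put

$$g(\theta)=\mu(x)+(-k(x,\theta))_+-p\cdot e-(\kappa-k(x,\theta))_+,\qquad \chi(x,p;(z,e))=I[g](t(z)).$$

Applying (2.3) to $0$ and to $p$ gives $\bar g=\eta(x,p)$. Therefore, for the steps $he$ and $he'$, the left side of (ii) exceeds the right side by

$$h\big(\eta(x,p)+(\kappa-k(x,\theta))_+\big)\quad\text{and}\quad h\big(\eta(x,p)+(k(x,\theta)-\kappa)_+\big),$$

respectively. Both are nonnegative. If $p=P(x,\xi)$, then $\eta=0$ and $\kappa=k(x,\xi)$, so the excess vanishes for the step taken by the $\xi$-walk.

The function $y\mapsto(-y)_+-(\kappa-y)_+$ is monotone with oscillation $|\kappa|$. Hence $\operatorname{Var}g\le2/F_1$, and (2.4) gives $|\chi|\le4c_0\delta/F_1$. This proves (ii) for switches. The Lipschitz bound in (i) follows from (2.2), (2.4) and Lemma 1 of the Appendix.

*Proof for $\Gamma_4$.* Fix $x$, drop it from the notation, and put $A=G(e_1)$ and $B=G(e_2)$. Both $k$ and $\tilde k$ have mean $B-A$.

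*Step 1: nonnegativity.* Convexity and reversibility give

$$G(1-\varepsilon,\varepsilon)+G(\varepsilon-1,\varepsilon)\ge2(1-\varepsilon)A,\qquad G(\varepsilon,1-\varepsilon)+G(-\varepsilon,1-\varepsilon)\ge2(1-\varepsilon)B .$$

Both are equalities at $\varepsilon=0$. Taking right derivatives there yields

$$-2A\le k(0)+\tilde k(0),\qquad k(1)+\tilde k(1)\le2B. \tag{3.4}$$

Thus $w_1,w_2\ge0$.

*Step 2: the first quadrant.* Say that $p\in\partial K$ *belongs to* a closed quadrant if $p\cdot v=G(v)$ for some $v\ne0$ in that quadrant. Suppose that $p$ belongs to the first quadrant, and put $\kappa=p_2-p_1$. For a node $z$, let $s(z)=(z_1+z_2)/h$ and $r(z)=(z_2-z_1)/h$, and define

$$\chi(p;z)=I\big[-\tfrac12|k-\kappa|\big](s(z))+I\big[\tfrac12\tilde k\big](r(z)). \tag{3.5}$$

By (2.3) with $\eta=0$, the mean of $|k-\kappa|$ is $A+B-p_1-p_2$. An upward step raises both $s$ and $r$ by one. A step to the right raises $s$ and lowers $r$. Write $k=k(\theta_s)$ and $\tilde k=\tilde k(\theta_r)$ for the values on the edge. The right side of (ii), divided by $h$, is then

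$$\begin{aligned}
A+\tfrac12(\tilde k+\kappa-|k-\kappa|)&=w_2-(k-\kappa)_+ &&\text{(upward step)},\\
B-\tfrac12(\tilde k+\kappa+|k-\kappa|)&=w_1-(\kappa-k)_+ &&\text{(step to the right)}.
\end{aligned}$$

This proves (ii) for these two steps, and (iii) for the frame $(e_1,e_2)$.

For the two opposite steps we need $(k-\kappa)_+\le2w_2$ and $(\kappa-k)_+\le2w_1$. Since $w_1,w_2\ge0$, it suffices to show that

$$-2A\le\kappa+\tilde k(0),\qquad \kappa+\tilde k(1)\le2B. \tag{3.6}$$

If $\kappa\ge k(0)$, the first inequality follows from (3.4). Otherwise $G(v_\xi)-p\cdot v_\xi$ is increasing in $\xi$, so it vanishes at $\xi=0$ and $p_1=A$. Since $-p\in K$, we then have $G(\xi-1,\xi)\ge-p\cdot(\xi-1,\xi)$, with equality at $\xi=0$. Hence $\tilde k(0)\ge-p_1-p_2=-2A-\kappa$.

Likewise, if $\kappa\le k(1)$, the second inequality follows from (3.4). Otherwise $p_2=B$, and $G(\xi-1,\xi)\ge p\cdot(\xi-1,\xi)$ holds with equality at $\xi=1$. Hence $\tilde k(1)\le p_1+p_2=2B-\kappa$. This proves (3.6).

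*Step 3: the other quadrants.* The reflection $z_1\mapsto-z_1$ exchanges $s$ with $r$ and $k$ with $\tilde k$, and it preserves (3.1). So if $p$ belongs to the second quadrant, Step 2 applies to

$$\chi(p;z)=I\big[\tfrac12k\big](s(z))+I\big[-\tfrac12|\tilde k-p_1-p_2|\big](r(z)). \tag{3.7}$$

For the third and fourth quadrants put $\chi(p;z)=-\chi(-p;z)$. Properties (ii) and (iii) carry over, because the edges are undirected and $\theta_{-t}=\theta_t$.

We check that these definitions agree where they overlap. The directions $v$ with $p\cdot v=G(v)$ form an arc, which can pass from one quadrant to the next only through a coordinate direction. By symmetry it suffices to treat $e_2$ and $e_1$.

- If $p_2=B$, then $k\le\kappa$ and $\tilde k\le p_1+p_2$ on $[0,1]$. Both (3.5) and (3.7) equal $I[k/2](s)+I[\tilde k/2](r)$.
- If $p_1=A$, then $k\ge\kappa$ and $\tilde k\ge-p_1-p_2$. The formulas for the first and fourth quadrants both equal $-I[k/2](s)+I[\tilde k/2](r)$.

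*Step 4: property (i).* For $\omega\in S_1$ put $\psi(x,\omega)=\chi(x,\omega/H(x,\omega);z)$. On $\mathbf R^2\times S_1$, the function $H$ is Lipschitz with values in $[F_1,F_2]$. The four quadrants give a cover of $\mathbf R^2\times S_1$ by four closed sets. On each set, (2.2), (2.4) and Lemma 1 of the Appendix give

$$|\psi|\le C\delta,\qquad|\psi(x,\omega)-\psi(y,\omega')|\le C\delta(\Lambda|x-y|+|\omega-\omega'|).$$

Apply Lemma 2 of the Appendix along the path that moves linearly from $x$ to $y$ and along the shorter arc from $\omega$ to $\omega'$. It shows that the same bounds hold everywhere.

Finally, extend $\chi$ from $\partial K(x)$ to $K(x)$ by positive homogeneity:

$$\chi(x,p;z)=H(x,p)\,\psi(x,p/|p|),\qquad\chi(x,0;z)=0 .$$

This function satisfies (i). It satisfies (ii) because $w\ge0$ and $0\le H(x,p)\le1$. □

Some weights of $\Gamma_4$ may be zero or very small, so the next lemma is needed to control the length of a path.

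**Lemma 3.2.** *A path in $D_{R+1}$ without repeated vertices, with $N$ edges and weight $W$, satisfies $Nh\le C(1+W)$.*

*Proof.* In $\Gamma_8$ every weight is at least $ch$. In $\Gamma_4$, consider $j$ consecutive edges starting at a node $z$. Their $j+1$ nodes are distinct, so one of them, $z'$, satisfies $|z'-z|\ge h(\sqrt j-1)/2$.

Freezing the cost at $z$ changes each of these weights by at most $C\Lambda jh^2$. Choose $p\in\partial K(z)$ with $p\cdot(z'-z)=G(z,z'-z)$, and sum Lemma 3.1(ii) for the frozen cost from $z$ to $z'$. The levels $s$ and $r$ change by at most $j$, so by Lemma 2.1 the function $\chi$ changes by at most $Ch\log(j+1)$. The $j$ edges therefore have total weight at least

$$h\Big(\frac{\sqrt j-1}{2F_2}-C\log(j+1)-C\Lambda hj^2\Big).$$

Fix $j$ large. Since $\Lambda h\le1/\log(1/h)$, this is at least $h$ for small $h$. Hence $W\ge h\lfloor N/j\rfloor$. □

We now show that no path can take real advantage of the oscillating weights. We cannot take $p=-\nabla u$ in Lemma 3.1, because the variation of $\nabla u$ along a path is not controlled. A minimax argument replaces this choice.

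**Lemma 3.3.** *If a path in $D_{R+1}$ of weight $W$ leads from position $z$ to position $z'$, then some curve $Y$ from $z$ to $z'$ satisfies*

$$T(Y)\le W+C\Lambda\delta(1+W).$$

*Proof.* Remove all loops. Let the vertices be $a_0,\dots,a_N$, with positions $z_0,\dots,z_N$, and let $x_j$ be the evaluation point of the $j$-th edge. Take arbitrary $p_j\in K(x_j)$ and put $\chi_j=\chi(x_j,p_j;\cdot)$. By Lemma 3.1(ii),

$$W\ge\sum_{j=1}^Np_j\cdot(z_j-z_{j-1})+\chi_N(a_N)-\chi_1(a_0)+\sum_{j=1}^{N-1}\big(\chi_j(a_j)-\chi_{j+1}(a_j)\big).$$

Let $\rho=C\delta$, with the constant of Lemma 3.1(i). Since $|x_{j+1}-x_j|\le2h$,

$$W+2\rho(1+\Lambda Nh)\ge\sum_{j=1}^Np_j\cdot(z_j-z_{j-1})-\rho\sum_{j=1}^{N-1}|p_{j+1}-p_j|. \tag{3.8}$$

Let $\mathcal Y$ be the set of sequences $(y_j)$ with $y_0=z_0$, $y_N=z_N$ and $|y_j-z_j|\le\rho$. Summation by parts shows that the right side of (3.8) equals

$$\min_{y\in\mathcal Y}\ \sum_{j=1}^Np_j\cdot(y_j-y_{j-1}).$$

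This sum is bilinear in $(p,y)$, and the sets $\prod_jK(x_j)$ and $\mathcal Y$ are compact and convex. Maximize over $p$, and exchange maximum and minimum by von Neumann's minimax theorem. We obtain $y\in\mathcal Y$ with

$$\sum_{j=1}^NG(x_j,y_j-y_{j-1})\le W+2\rho(1+\Lambda Nh).$$

The segment $[y_{j-1},y_j]$ lies within $C\delta$ of $x_j$. By (2.1), the travel time of the polygon $y_0y_1\dots y_N$ is at most $1+C\delta$ times the left side. Lemma 3.2 completes the proof. □

**Lemma 3.4.** *At every node $x\in\Omega$ we have $U(x)\le u(x)+C(\Lambda\delta+\ell)$. For a regular speed, $U(x)\le u(x)+C\delta$.*

*Proof.* Take $Y$ and $y_0=x,y_1,\dots,y_n$ from Lemma 2.2. Note that $n\le C/\ell$.

*Step 1: the path.* We build a path with $n$ legs, starting at $\zeta_0=x$. Given the node $\zeta_{i-1}$, put $d_i=y_i-\zeta_{i-1}$. Choose a frame of the graph in which $d_i=\beta v_\xi$ with $\beta>0$ and $\xi\in[0,1]$. Make $N_i=\lceil\beta/h\rceil$ steps of the $\xi$-walk, and call the last node $\zeta_i$. By (2.5),

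$$|\zeta_i-y_i|\le4c_0\delta+2h .$$

This bound does not depend on the earlier legs, so the errors do not accumulate. In particular $d_i=y_i-y_{i-1}+O(\delta)$.

We also have $|d_i|\ge c\sigma/n$. Indeed, $d_1=y_1-y_0$, and if $n\ge2$ then $\sigma/n\ge\ell/2$, which is much larger than $\delta$. The total number $N$ of steps is at most $C/h$.

In $\Gamma_8$ a change of frame requires a switch. We keep the current frame whenever its cone contains $d_i$. Otherwise, and at the start, we choose the frame whose bisector is closest to $d_i$. Let $Q$ be the number of switches, with $Q=0$ for $\Gamma_4$.

*Step 2: its weight.* Let $z_0,\dots,z_N$ be the nodes visited, and let $x_j$ be the evaluation point of the $j$-th step. Divide the $i$-th parameter interval of $Y$ into $N_i$ equal parts. This gives times $0=\tau_0<\dots<\tau_N=\sigma$ with $\tau_j-\tau_{j-1}\le Ch$. By (2.5) and Lemma 2.2,

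$$|z_j-Y(\tau_j)|\le C\delta. \tag{3.9}$$

Put $p_j=P(x_j,\xi)$, with the frame and the parameter of the current leg, and let $V=\sum_j|p_{j+1}-p_j|$. Sum the equalities of Lemma 3.1(iii) and estimate the terms in $\chi$ by Lemma 3.1(i). At a switch use only $|\chi|\le C\delta$. The weight $W$ of the path then satisfies

$$W\le\sum_jp_j\cdot(z_j-z_{j-1})+C\delta(\Lambda+V+Q).$$

By (3.9) and summation by parts, replacing $z_j$ by $Y(\tau_j)$ changes the sum by at most $C\delta(1+V)$. Moreover, since $p_j\in K(x_j)$,

$$p_j\cdot\big(Y(\tau_j)-Y(\tau_{j-1})\big)\le\int_{\tau_{j-1}}^{\tau_j}G(x_j,Y')\,dt\le(1+C\delta)\int_{\tau_{j-1}}^{\tau_j}G(Y,Y')\,dt .$$

A node nearest to $y_n$ is a boundary node. It is reached from $\zeta_n$ by $O(\delta/h)$ axis steps and at most one switch, at cost $O(\delta)$. Therefore

$$U(x)\le T(Y)+C\delta(\Lambda+V+Q). \tag{3.10}$$

*Step 3: bounds for $V$ and $Q$.* The changes of $p_j$ within the legs contribute at most $C\Lambda$ to $V$. Thus $V+Q\le C(\Lambda+n)$, and (3.10) gives the first claim.

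For a regular speed, $\Lambda\le C$. If $n\ge2$, we have $|d_{i+1}-d_i|\le C\delta$ and $|d_i|\ge c\ell$. So the angle between consecutive vectors $d_i$ is at most $C\ell$, and the sum of these angles is at most $C$. On the $i$-th leg $p_j=D_vG(x_j,d_i/|d_i|)$, so (R1) gives $V\le C$.

The eight cones of $\Gamma_8$ have opening $\pi/2$, and their bisectors are $\pi/4$ apart. The direction must therefore turn by at least $\pi/8$ between two switches. Hence $Q\le C$, and (3.10) gives the second claim. □

We can now prove the main result. Let $G^\ell(\cdot,v)$ denote the piecewise bilinear interpolant of $G(\cdot,v)$ on the grid $\ell\mathbf Z^2$.

**Theorem 3.1.** *Let $\Omega\subset\mathbf R^2$ be bounded and open, and let $f$ be as in Section 2.1. Let $U$ be defined by $\Gamma_8$ or, for a reversible speed, by $\Gamma_4$. For all sufficiently small $h$ the following statements hold.*

*(i) If the speed is regular, then*

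$$\max_{x\in\Omega\cap h\mathbf Z^2}|U(x)-u(x)|\le C\,h\log(1/h).$$

*(ii) For any speed, if the weights are formed from $G^\ell$ in place of $G$, then*

$$\max_{x\in\Omega\cap h\mathbf Z^2}|U(x)-u(x)|\le C\sqrt{h\log(1/h)} .$$

*Proof.* First consider any cost satisfying (2.2). Lemma 3.4 gives $U\le C$. An optimal path from $x$ may be stopped at its first boundary node, and then it stays in $D_{R+1}$. Apply Lemma 3.3 and append a segment of length at most $h$ that leaves $\Omega$. This gives

$$u(x)\le U(x)+C\Lambda\delta. \tag{3.11}$$

(i) Here $\Lambda\le C$, so the claim follows from (3.11) and Lemma 3.4.

(ii) At each point, $G^\ell$ is a convex combination of the costs at four nearby points. It is therefore convex in $v$, and reversible if $G$ is. It satisfies (2.1) with a constant independent of $\ell$. Its slopes are the bilinear interpolants of those of $G$, and $\|k(x,\cdot)\|\le6/F_1$. Hence $G^\ell$ satisfies (2.2) with $\Lambda=C/\ell$.

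By (3.11) and Lemma 3.4, $U$ is within $C(\delta/\ell+\ell)=2C\ell$ of the value function of $G^\ell$. Since $G^\ell=(1+O(\ell))G$, that value function is within $C\ell$ of $u$. □

*Remark 3.1.* Lemma 3.1 also gives a one-step statement parallel to [1, Theorem 2.1]. Let the speed be regular and reversible, and let $u$ be $C^{1,1}$ near a node $\bar x$. Put $\tilde u(z)=u(z)-\chi(z,-\nabla u(z);z)$, so that $\tilde u=u+O(\delta)$. Taylor's formula and (i)–(iii) yield

$$\min_{y\in N(\bar x)}\{w(\bar x,y)+\tilde u(y)\}-\tilde u(\bar x)=O(h^2\log(1/h)).$$

Theorem 3.1 gives the bound that one would expect from summing $1/h$ such errors, without assuming any smoothness of $u$.

## 4. Local Single-Pass Algorithm

### 4.1 Algorithm

Only the non-boundary nodes and their neighbors are stored.

1. Put the vertices at boundary nodes into $Acc$, with $U=0$. Put all other vertices into $Far$, with $U=\infty$.
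2. Move each $Far$ vertex that has an edge into $Acc$ to $Cons$, and evaluate (3.3) there over the accepted vertices.
3. Move a vertex $b\in Cons$ of least value to $Acc$.
4. For each edge $a\to b$ with $a\notin Acc$, replace $U(a)$ by $\min\{U(a),\,w(a,b)+U(b)\}$ and put $a$ into $Cons$.
5. If $Cons$ is not empty, return to step 3.

This is Dijkstra's algorithm. The weights are nonnegative, so it returns exactly the function $U$ of Theorem 3.1. On $\Gamma_4$, each node holds one number and is updated at most four times, each time from one accepted node of $N(z)$. Every considered node is adjacent to $Acc$. The method is thus local and single-pass in the sense of [2].

### 4.2 Implementation

Weights are computed when they are needed. Each requires a bounded number of evaluations of $G$ and its slopes, and in (3.2) also the number $\mu$. If $\mu$ has no closed form, $O(\log(1/h))$ bisection steps find it to accuracy $h$. This changes the weights by factors $1+O(h)$ and does not affect Theorem 3.1.

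On $\Gamma_8$ the algorithm uses only $ND(z)$, but it keeps eight numbers per node. This is the natural implementation. To meet the definition in [2] literally, we show that one number per node is enough.

**Proposition 4.1.** *For every speed there is a weighted directed graph on $h\mathbf Z^2$, with edges only from $z$ to $ND(z)$, on which the algorithm satisfies the estimates of Theorem 3.1. The boundary nodes are those within $C_*h$ of $\mathbf R^2\setminus\Omega$, where $C_*$ is an absolute constant.*

*Proof.* Take $\Gamma_8$ with mesh size $qh$, where $q$ is an absolute integer chosen below. Apart from its weights, this graph is periodic. Replace each vertex by a chain of *ports*, one for each incident edge, joined by two-way edges of weight zero. Path weights are unchanged, and every port has degree at most three.

Draw the resulting graph periodically, using axis-parallel polygonal arcs whose corners have coordinates that are rational multiples of the period. In general position, the arcs meet only at common endpoints and at transversal double crossings. Choose $q$ so that all ports, corners and crossings lie in $5h\mathbf Z^2$.

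Consider a crossing, placed at the origin, and use units of $h$. Reroute the horizontal arc through $(-1,0),(0,0),(1,1),(2,0)$ and the vertical arc through $(0,-1),(1,0),(0,1)$. The two arcs now have no node in common there.

Each edge has become a chain of links between neighbors in $ND$. Orient the links as the edge was oriented. Put its weight on the first link and zero on the others. Give each unused node one outgoing link of weight zero, to a neighbor closer to the used nodes. Take $C_*$ so large that all ports of boundary vertices are boundary nodes.

Every node can reach a port within distance $O(h)$ at cost $O(\delta)$. From there it can follow an optimal path of $\Gamma_8$, after at most one switch. Since $u$ is Lipschitz, this gives the upper bound. Conversely, after deleting an initial and a final piece of diameter $O(h)$, any path in the new graph determines a path in $\Gamma_8$ of no greater weight. Lemma 3.3 then gives the lower bound as before. □

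### 4.3 Computational complexity

Each graph has $O(M)$ vertices and edges. With a binary heap, the algorithm takes $O(M\log M)$ operations, counting an evaluation of $G$ or of a slope as one operation. The term $\gamma M$ of [1] is absent, although the error constant does depend on the anisotropy.

The following standard adversary argument shows that Theorem 3.1(i) is optimal up to the logarithm.

**Proposition 4.2.** *Let $\Omega$ be the unit disc and $h\le1$. Suppose that a deterministic method inspects $f(x,\cdot)$ at no more than $bh^{-2}$ points $x$, where $b\ge1$. Then its error at the origin is at least $h/(16\sqrt{2b})$ for some isotropic $1$-Lipschitz speed with values in $[1,2]$.*

*Proof.* Let $Z$ be the set of points inspected when $f\equiv1$. Put $g=\min\{h,\operatorname{dist}(\cdot,Z)\}$ and $\varepsilon=(2b)^{-1/2}$. The method gives the same output for the speeds $1$ and $1+g$.

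The discs of radius $\varepsilon h$ about $Z$ cover at most half of $\Omega$, so $\int_\Omega g\ge\pi\varepsilon h/2$. In polar coordinates, this shows that the integral of $g$ along some radius is at least $\varepsilon h/4$. Since $1/(1+g)\le1-g/2$, the speed $1+g$ has $u(0)\le1-\varepsilon h/8$. The speed $1$ has $u(0)=1$, and the claim follows. □

## 5. Examples

These examples illustrate the hypotheses. We report no numerical experiments.

***Example 1 (Riemannian metrics).*** Let $G(x,v)=\sqrt{v^T\mathsf M(x)v}$, where $\mathsf M$ is bounded, Lipschitz and uniformly positive definite. The speed is regular and reversible, and

$$k(x,\xi)=\frac{(e'-e)^T\mathsf M(x)\,v_\xi}{G(x,v_\xi)} .$$

So the four-neighbor scheme (3.1) has error $O(h\log(1/h))$, whatever the condition number of $\mathsf M$. A point target is treated by removing the point from a large disc.

On bounded sets, the speeds of the tests HJB-1, HJB-2 and HJB-3 in [1] are of this form. For the last one,

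$$\mathsf M=(1+|x_1+x_2|)^{-2}(\mathrm{Id}+bb^T)$$

with a constant vector $b$, so $\mathsf M$ is only Lipschitz. This is also the speed of HJB-E in [2], which belongs to the class for which no local single-pass method was found there. The discontinuous speeds HJB-4 and HJB-5 of [1] are not covered.

***Example 2 (moving medium).*** Consider a vehicle of speed $\lambda(x)$ in a current $b(x)$. Suppose that both are bounded and Lipschitz, and that $\inf(\lambda-|b|)>0$. Then

$$G(x,v)=\frac{\sqrt{(b\cdot v)^2+(\lambda^2-|b|^2)|v|^2}-b\cdot v}{\lambda^2-|b|^2}.$$

This speed is regular but in general not reversible. Scheme (3.2) has error $O(h\log(1/h))$. Moving media are named in [1] as a direction for further work.

***Example 3 (polygonal profiles).*** Suppose that the attainable velocities form a convex polygon with bounded Lipschitz vertices, containing a fixed disc about $0$. The minimizer of the Hamiltonian is then neither unique nor continuous in the gradient, so the argument of [1] does not apply. Theorem 3.1(ii) still holds.

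## 6. Conclusion

We have replaced the one-step estimate of [1] by a global estimate in the maximum norm, for a single-pass method that uses only values at first neighbors. The error is $O(h\log(1/h))$ for regular speeds with Lipschitz dependence on the position, and the method converges for every planar equation (1.1).

We do not know whether a local single-pass method can avoid the logarithm. Our construction is two-dimensional and uses $F_1>0$. It does not settle the question of [2] in higher dimensions or for dynamics that are not locally controllable.

## Appendix

**Lemma 1.** *If $g_1,g_2$ are nondecreasing on $[0,1]$, then $\big\||g_1|-|g_2|\big\|\le7\|g_1-g_2\|$. The same bound holds for their positive parts and for their negative parts.*

*Proof.* Put $d=\sup|g_1-g_2|$. The function $\phi=|g_1|-|g_2|$ satisfies $|\phi|\le d$. The sets $\{g_i\ge0\}$ are nested final intervals, so they divide $[0,1]$ into at most three intervals. Where the signs of $g_1$ and $g_2$ agree, $\phi=\pm(g_1-g_2)$. On the middle interval, $\phi=\pm(g_1+g_2)$ is monotone, so its variation there is at most $2d$. Each of the two junctions adds at most $2d$. Hence $\operatorname{Var}\phi\le\operatorname{Var}(g_1-g_2)+6d$. The last assertion follows from $(\pm y)_+=(|y|\pm y)/2$. □

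**Lemma 2.** *Suppose that $[0,1]$ is covered by finitely many closed sets and that $\phi$ is $\lambda$-Lipschitz on each of them. Then $\phi$ is $\lambda$-Lipschitz on $[0,1]$.*

*Proof.* Fix $t$. The sets that do not contain $t$ are at positive distance from it. So every $t'$ close enough to $t$ lies in a set containing $t$, and $|\phi(t')-\phi(t)|\le\lambda|t'-t|$. Thus $\phi$ is continuous and its Dini derivatives are bounded by $\lambda$ in absolute value, which gives the claim. □

**Lemma 3.** *Let $G$ be a mollification in $x$ of a regular cost. Let $Y$ minimize the travel time between its endpoints, and let it be parametrized by arclength. Then $Y'$ is $C$-Lipschitz, with $C$ independent of the scale of the mollification.*

*Proof.* The cost is $C^1$ for $v\ne0$, and $|Y'|=1$ almost everywhere. We may therefore take the first variation along Lipschitz perturbations that vanish at the endpoints. It shows that $q=D_vG(Y,Y')$ agrees almost everywhere with an absolutely continuous function, and that $q'=D_xG(Y,Y')$. By (2.1), $|q'|\le C$.

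By (R2), for unit vectors $a,a'$,

$$\big(D_vG(x,a)-D_vG(x,a')\big)\cdot(a-a')\ge\nu|a-a'|^2 .$$

Together with (R1), this gives, for almost all $t,t'$,

$$\nu|Y'(t)-Y'(t')|\le|q(t)-q(t')|+C|Y(t)-Y(t')|\le C|t-t'|.\qquad\square$$

## References

[1] M.-S. Ho, J.-S. Pak, S.-M. Jo, J.-S. Kim, Neighbor-Gradient Single-Pass Method for solving anisotropic eikonal equation, arXiv preprint, April 2021.

[2] S. Cacace, E. Cristiani, M. Falcone, Can local single-pass methods solve any stationary Hamilton–Jacobi–Bellman equation?, SIAM J. Sci. Comput. 36 (2014); arXiv:1301.6775.

[3] J. N. Tsitsiklis, Efficient algorithms for globally optimal trajectories, IEEE Trans. Automat. Control 40 (1995).

[4] J. A. Sethian, A fast marching level set method for monotonically advancing fronts, Proc. Natl. Acad. Sci. USA 93 (1996).

[5] J. A. Sethian, A. Vladimirsky, Ordered upwind methods for static Hamilton–Jacobi equations: theory and algorithms, SIAM J. Numer. Anal. 41 (2003).

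[6] A. Shum, K. Morris, A. Khajepour, Convergence rate for the ordered upwind method, J. Sci. Comput. 68 (2016).

[7] K. Alton, I. M. Mitchell, An ordered upwind method with precomputed stencil and monotone node acceptance for solving static convex Hamilton–Jacobi equations, J. Sci. Comput. 51 (2012).

[8] J.-M. Mirebeau, Anisotropic fast-marching on Cartesian grids using lattice basis reduction, SIAM J. Numer. Anal. 52 (2014); arXiv:1201.1546.

[9] J.-M. Mirebeau, Efficient fast marching with Finsler metrics, Numer. Math. 126 (2014); arXiv:1208.1430.

[10] J.-M. Mirebeau, Y. Mouheb, A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity, arXiv:2611.17947.

[11] M. Akian, S. Liu, Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem, arXiv:2407.06969.

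[12] D. Burago, S. Ivanov, Uniform approximation of metrics by graphs, arXiv:1210.2435.

[13] J. Pach, R. Pollack, J. Spencer, Graph distance and Euclidean distance on the grid, in: Topics in Combinatorics and Graph Theory, Physica-Verlag, 1990.

[14] Z. Cai, K. Chen, S. Du, A. Filtser, S. Pettie, D. Skora, The squishy grid problem, arXiv:2507.23105.

[15] T. Christ, D. Pálvölgyi, M. Stojaković, Consistent digital line segments, Discrete Comput. Geom. 47 (2012).

[16] J. Glimm, Solutions in the large for nonlinear hyperbolic systems of equations, Comm. Pure Appl. Math. 18 (1965).

[17] L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).

[18] L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.
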